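\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}

\title{Global stability of a Hebbian/anti-Hebbian network\\ with slow recurrent plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural circuits learn through local synaptic changes, and different classes of synapses need not change at the same speed. In the principal subspace network of Pehlevan et al., the relative speed is set by a parameter $\tau$. Lipshutz and Lipshutz showed that the continuum limit is globally stable at $\tau=\frac12$, where feedforward and recurrent synapses learn equally fast. We show that global stability persists when the recurrent synapses are slower. Let $\rho=\lambda_k/\lambda_1$ be the ratio of the extreme principal eigenvalues of the input covariance. Almost every solution converges to the principal subspace on an explicit interval above $\tau=\frac12$, whose length has the optimal order $\rho$ for a network of fixed size. Moreover, the principal subspace is asymptotically stable, and no spurious attractor exists, up to $\tau=\frac12+\rho-o(\rho)$. This threshold is uniform in the size of the network and sharp as $\rho\to0$. The proofs rest on an integer-valued Lyapunov function.
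\end{abstract}

\section{Introduction}

A synapse has access only to the two neurons it connects, yet populations of synapses must settle on useful computations. When excitatory and inhibitory synapses learn simultaneously, whether they settle at all can depend on their relative speeds.

Principal subspace analysis is the standard setting for this question. Oja \cite{oja} showed that a single Hebbian neuron can extract the top principal component. Networks of several neurons add anti-Hebbian recurrent synapses \cite{foldiak}, and Leen \cite{leen} found that the stability of their equilibria depends on both the learning rates and the input spectrum. Pehlevan et al.\ \cite{phc,psc} derived such a network from a similarity matching objective and determined when its equilibria are linearly stable.

The global results for this network require recurrent synapses that are at least as fast as the feedforward synapses. Centorrino et al.\ \cite{cbr} treat infinitely fast recurrent synapses, subject to two conjectures. The work closest to ours is by Lipshutz and Lipshutz \cite{ll}, whose main theorem gives convergence from almost every initialization when the two speeds are equal.

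Here we extend that theorem to slower recurrent synapses. For ill-conditioned inputs we also find, to leading order, how much slower they can be before the principal subspace ceases to be the only stable outcome.

\section{The Hebbian/anti-Hebbian network}

The network has $n$ inputs, $k<n$ neurons, feedforward weights $W\in\mathbb R^{k\times n}$ and recurrent weights $-M$, with $M$ symmetric positive definite. Let $\calD$ be the set of such pairs $(W,M)$. The response to an input $x$ is $Fx$, where the rows of $F:=M^{-1}W$ are the neural filters. Hebbian plasticity moves $W$ towards $(Fx)x^\top$, and anti-Hebbian plasticity moves $M$ towards $(Fx)(Fx)^\top$. For centered inputs with covariance $A$, the continuum limit \cite{psc} is
\begin{equation}\label{eq:ode0}
\frac12\frac{dW}{dt}=FA-W,\qquad \tau\frac{dM}{dt}=FAF^\top-M .
\end{equation}
Thus $\tau>\frac12$ means that the recurrent synapses are the slower ones. For each $\tau>0$, solutions starting in $\calD$ exist, are unique and remain in $\calD$ for all $t\ge0$ \cite[Theorem 3]{ll}.

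As in \cite{ll}, we assume throughout that the eigenvalues of $A$ satisfy
\[
\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_n>0 .
\]
Put $\rho:=\lambda_k/\lambda_1$. Let $V\in\mathbb R^{n\times k}$ have orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$ as its columns; these span the principal subspace. Let $\calE_0$ be the set of equilibria whose filters form an orthonormal basis of this subspace.

\section{Global stability beyond equal learning rates}

Our first result contains the convergence statement of \cite[Theorem 1]{ll} as the case $\tau=\frac12$.

\begin{theorem}\label{thm:ae}
Suppose
\[
\frac12\le\tau\le\frac12+\frac{\lambda_k+\dots+\lambda_n}{16\,nk\,\lambda_1}.
\]
Then for Lebesgue almost every initial condition in $\calD$, the solution of \eqref{eq:ode0} converges to a point of $\calE_0$.
\end{theorem}

The second result concerns every solution, on a larger interval that does not depend on $n$ or $k$.

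\begin{theorem}\label{thm:sharp}
For each $\delta\in(0,1)$ there is $\rho_\delta>0$, depending only on $\delta$, with the following property. Suppose that either
\[
\text{\rm(i)}\ \ \tfrac12\le\tau\le\tfrac12+\tfrac14\rho,
\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \tfrac12<\tau\le\tfrac12+(1-\delta)\rho\ \text{ and }\ \rho\le\rho_\delta .
\]
Then:
\begin{itemize}
\item[\rm(a)] The set $\calE_0$ is asymptotically stable.
\item[\rm(b)] Every solution either converges to $\calE_0$ or satisfies $\det(W(t)V)\to0$.
\item[\rm(c)] For any $s>0$, every solution can be made to converge to $\calE_0$ by perturbing $W$ at most $k^2$ times, each time by a matrix of norm at most $s$. In particular, every nonempty compact Lyapunov stable subset of $\calD$ meets $\calE_0$.
\end{itemize}
\end{theorem}

If $\rho<1$ and $\tau>\frac12+\rho/(1-\rho)^2$, then $\calE_0$ is linearly unstable \cite{psc}, so (a) and the conclusion of Theorem \ref{thm:ae} both fail (section \ref{sec:local}). Hence, for fixed $n,k$ and $\rho\le\frac12$, the interval in Theorem \ref{thm:ae} has optimal length up to a constant factor. Moreover, let $\tau_*(A)$ be the right endpoint of the largest interval starting at $\frac12$ on which (a)--(c) hold. Then
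\[
\tau_*(A)=\tfrac12+\rho+o(\rho)\qquad\text{as }\rho\to0,
\]
uniformly in $n$, $k$ and the rest of the spectrum. We do not prove that the exceptional solutions in (b) form a null set on the whole range of Theorem \ref{thm:sharp}.

Section \ref{sec:local} collects the local facts we need. In section \ref{sec:index} we construct symmetric matrices whose number of negative eigenvalues can only increase. Once this number reaches $k$, the solution is trapped in a region where $M$ is bounded below. In section \ref{sec:conv} we show that trapped solutions converge to equilibria, and sections \ref{sec:pf1} and \ref{sec:pf2} complete the proofs. The longer estimates are in the appendices.

\paragraph{Notation.}
Rescaling time by $2$ and dividing $A,W,M$ by $\lambda_1$, we assume from now on that $\lambda_1=1$, $\lambda_k=\rho$ and
\begin{equation}\label{eq:ode}
\dot W=G:=FA-W,\qquad \dot M=\beta R,\qquad R:=C-M,\qquad C:=FAF^\top ,
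\end{equation}
where $\beta:=1/(2\tau)\le1$. Put $\eps:=1-\beta$, so that $\eps/\beta=2\tau-1$. We write $\{P,Q\}=PQ+QP$ and use $\|\cdot\|$ for the Frobenius norm. Symmetric matrices are ordered as quadratic forms, and scalars stand for multiples of the identity. The \emph{index} of a symmetric matrix is its number of negative eigenvalues. An \emph{invariant set} is a union of orbits defined for all $t\in\mathbb R$.

Let $D:=WW^\top-M^2$ and $N:=M^2-\beta WW^\top$. Since $\frac{d}{dt}WW^\top=\{C,M\}-2WW^\top$, we have
\begin{equation}\label{eq:DN}
\dot D=\eps\{R,M\}-2D,\qquad \dot N=2\eps M^2-2N,\qquad R=GF^\top+DM^{-1}.
\end{equation}
For $\eps=0$, the first identity is the exponential decay on which \cite{ll} is based. For $\eps>0$, $D$ need not decay.

\section{Local stability of equilibria}\label{sec:local}

A point of $\calD$ is an equilibrium exactly when $FF^\top=I$ and $FA=MF$ \cite[Lemma 1]{ll}. The row space of $W$ is then invariant under $A$, and $M$ has the corresponding eigenvalues. Call an equilibrium \emph{linearly unstable} if the Jacobian has an eigenvalue with positive real part. The next lemma is due to Pehlevan et al.\ \cite[Theorem 1]{psc}; we include a short proof.

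\begin{lemma}\label{lem:local}
At an equilibrium outside $\calE_0$, the matrix $WV$ is singular and the equilibrium is linearly unstable. If $\rho<1$ and $\tau>\frac12+\rho/(1-\rho)^2$, then every point of $\calE_0$ is linearly unstable.
\end{lemma}

\begin{proof}
Outside $\calE_0$ there are unit vectors $u,e$ with $Au=\lambda u$, $Wu=0$, $Me=me$ and $\lambda\ge\lambda_k>m$. Then $(eu^\top,0)$ is an eigenvector of the Jacobian with eigenvalue $\lambda/m-1>0$.

At a point of $\calE_0$, choose a basis in which $M=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. By \eqref{eq:DN} and $M\dot F=G-\beta RF$, we have $\dot FAF^\top=M^{-1}(\eps RM-D)$ to first order. So the linearizations of $R_{1k}$ and $D_{1k}$, which are independent when $\rho<1$, obey a closed linear system with matrix
\[
\begin{pmatrix}\eps(\rho+\rho^{-1})-\beta&-1-\rho^{-1}\\ \eps(1+\rho)&-2\end{pmatrix}.
\]
Its determinant $2-\eps(\rho+\rho^{-1})$ is negative exactly when $\tau>\frac12+\rho/(1-\rho)^2$.
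\end{proof}

In the second case the unstable manifold provides an orbit leaving $\calE_0$, so $\calE_0$ is not Lyapunov stable.

\begin{lemma}\label{lem:null}
The initial conditions whose solutions converge to a linearly unstable equilibrium form a null set.
\end{lemma}

\begin{proof}
By the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such equilibrium has a neighborhood such that the forward orbits staying in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The set in question is contained in the preimages of these submanifolds under the time-$l$ maps, $l\in\mathbb N$, which are local diffeomorphisms.
\end{proof}

\section{Global convergence analysis}

For $\nu>0$ define the bounded open set
\[
\calK_\nu:=\{(W,M)\in\calD:\ N>-\nu,\ M<(1+\nu)/\beta\}.
\]
Each compact subset of $\calD$ lies in some $\calK_\nu$. The following lemma is proved in appendix \ref{app:bounds}.

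\begin{lemma}\label{lem:bounds}
Each $\calK_\nu$ is forward invariant, and every solution enters it. On any compact invariant subset of $\calD$ we have $M\le1/\beta$ and
\begin{equation}\label{eq:N}
N(t)=2\eps\int_0^\infty e^{-2s}M(t-s)^2\,ds\ge0 .
\end{equation}
\end{lemma}

There is no matching lower bound on $M$, even for $\tau=\frac12$.\footnote{For each eigenvector $u$ of $A$, the condition $Wu=0$ is preserved. So $W$ can have rank below $k$ forever, whatever $M(0)$ is, and for $\tau=\frac12$ the decay of $D$ then forces $\det M\to0$. For $k\ge2$ such points need not lie in the exceptional set of \cite[Lemma 3]{ll}, so we do not use that lemma.}

\subsection{An integer-valued Lyapunov function}\label{sec:index}

Everything that follows depends on one cancellation.

\begin{lemma}\label{lem:key}
Let $\psi(m)=(m-y)^2+b$ with $y,b\in\mathbb R$, let $z\notin\spec A$, and set
\begin{equation}\label{eq:L}
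L:=\psi(M)+\beta WA(z-A)^{-1}W^\top .
\end{equation}
Then
\begin{equation}\label{eq:key}
\dot L=\{zM^{-1}-1,L\}-2\beta yC+q(M),\qquad q(m):=2\Big(1-\frac zm\Big)\psi(m)-2\beta m(m-y).
\end{equation}
\end{lemma}

\begin{proof}
Let $P=L-\psi(M)$. Since $A^2(z-A)^{-1}=zA(z-A)^{-1}-A$ and $WAW^\top=MCM$,
\[
\dot P=\{zM^{-1}-1,P\}-\beta\{C,M\}.
\]
Also $\frac d{dt}\psi(M)=\beta\{C,M\}-2\beta yC-2\beta M(M-y)$. Add the two identities.
\end{proof}

Let $L_z$ denote \eqref{eq:L} with $y=z$ and $b=\beta z^2$. For this choice,
\begin{equation}\label{eq:q}
q(m)=-\frac{2(m-z)^2}{m}\big((1+\beta)z-\eps m\big).
\end{equation}
This is nonpositive for $0<m\le1/\beta$ as soon as $z\ge z_0:=\eps/(\beta(1+\beta))$.

Fix $z_*\in(z_0,\rho)\setminus\spec A$, to be specified later. Fix $\nu>0$ such that $\kappa:=(1+\beta)z_*-\eps(1+\nu)/\beta$ is positive, and put
\[
\theta:=\beta\kappa/4,\qquad \tilde L_z:=L_z+2\theta M .
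\]
Let $W_\lambda$ be $W$ multiplied on the right by the projection onto the $\lambda$-eigenspace of $A$. In the next lemma, limit points are taken in the closure of $\calD$.

\begin{lemma}\label{lem:index}
For $z\in[z_*,2]\setminus\spec A$, the index of $\tilde L_z$ is nondecreasing along solutions in $\calK_\nu$. Let $i(z)$ be its eventual value along a given solution. At every limit point $(\bar W,\bar M)$ of that solution, $\tilde L_z$ is nonsingular with index $i(z)$, and
\begin{equation}\label{eq:rank}
i(z)=\sum_{\lambda\in\spec A,\ \lambda>z}\rank\bar W_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\tilde L_z$ has the form \eqref{eq:L} with $y=z-\theta>0$. Its function $q$ is \eqref{eq:q} plus $4\theta(m-z)-2\theta\beta m$. Since $4\theta|m-z|\le\theta\beta m+\kappa(m-z)^2/m$, this function is at most
\[
-\kappa(m-z)^2/m-\theta\beta m\le-c(1+1/m)\qquad\text{for }0<m\le(1+\nu)/\beta,
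\]
with $c>0$ independent of $z\in[z_*,2]$. Hence, on $\calK_\nu$,
\begin{equation}\label{eq:strict}
\tfrac{d}{dt}\tilde L_z\le\{zM^{-1}-1,\tilde L_z\}-c(1+M^{-1}).
\end{equation}
Each ordered eigenvalue $\mu(t)$ of $\tilde L_z$ is locally Lipschitz. For almost every $t$ it satisfies $\dot\mu=p^\top(\frac d{dt}\tilde L_z)p$ for a unit eigenvector $p$, so
\[
\dot\mu\le(4|\mu|-c)(1+p^\top M^{-1}p)\le-c/2\qquad\text{whenever }|\mu|\le c/8 .
\]
Thus $\mu$ passes through $[-c/8,c/8]$ at most once, downwards and in finite time. This proves monotonicity. It also shows that at a limit point $\tilde L_z$ has index $i(z)$ and no eigenvalue in $(-c/8,c/8)$.

Now fix the limit point and vary $z$. The index is constant between eigenvalues of $A$, and it is $0$ at $z=2$. Near an eigenvalue $\lambda$,
\[
\tilde L_z=T(z)+\frac{\beta\lambda}{z-\lambda}\bar W_\lambda\bar W_\lambda^\top
\]
with $T$ continuous. As $z\to\lambda^\pm$, exactly $\rank\bar W_\lambda$ eigenvalues tend to $\pm\infty$. The others tend, from both sides, to the eigenvalues of the compression of $T(\lambda)$ to $\ker\bar W_\lambda^\top$, and these limits have modulus at least $c/8$. So the index rises by $\rank\bar W_\lambda$ as $z$ decreases through $\lambda$.
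\end{proof}

Consider the open, forward invariant set
\[
\calC:=\calK_\nu\cap\{\tilde L_{z_*}<0\}.
\]
A solution enters $\calC$ if and only if $i(z_*)=k$. In particular $\calE_0\subset\calC$, by \eqref{eq:rank}.

Let $g$ be the distance from $z_*$ to the next larger eigenvalue of $A$. Since $(m-z)^2+\beta z^2\ge\beta m^2/2$, on $\calC$ we have $M^2/2\le WAW^\top/g$, that is, $C\ge g/2$. Solutions starting in $\calC$ therefore satisfy $M(t)\ge(1-e^{-\beta t})g/2$. It follows that the $\omega$-limit set $\Gamma$ of the set $\calC$ is a compact invariant subset of $\calD$. It contains $\calE_0$ and attracts $\calC$ uniformly, and $L_{z_*}\le0$ on $\Gamma$.

\subsection{Convergence to equilibria}\label{sec:conv}

We first improve the inequality $L_{z_*}\le0$ by lowering $z$. Call an eigenvalue $\lambda$ of $A$ \emph{active} if $W_\lambda$ does not vanish identically on $\Gamma$. On $\Gamma$ we omit inactive eigenvalues from \eqref{eq:L}, so that only active ones are poles.

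\begin{lemma}\label{lem:cont}
For $z\in[z',z'']$ let $L^{(z)}$ have the form \eqref{eq:L}, with $y$ and $b$ continuous in $z$. Call $z$ \emph{admissible} if $[z,z'']$ contains no active eigenvalue and $L^{(z)}\le0$ on $\Gamma$. Suppose $z''$ is admissible. Suppose also that, for each admissible $z$, we have $p^\top\dot L^{(z)}p<0$ whenever $p\ne0$ and $L^{(z)}p=0$ at a point of $\Gamma$. Then $z'$ is admissible.
\end{lemma}

\begin{proof}
If $z$ is admissible, then $L^{(z)}<0$ on $\Gamma$: a null vector $p$ would give $p^\top L^{(z)}p>0$ slightly earlier on the same orbit. By compactness, admissibility is an open condition. It also passes to decreasing limits $z\downarrow\lambda$, unless $\lambda$ is an active eigenvalue. In that case the term $\beta\lambda W_\lambda W_\lambda^\top/(z-\lambda)$ would be unbounded above at some point of $\Gamma$, contradicting $L^{(z)}\le0$.
\end{proof}

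Because $C>0$ on $\Gamma$, equations \eqref{eq:key} and \eqref{eq:q} show that the lemma applies to $L_z$. Therefore
\begin{equation}\label{eq:lower}
\text{for }z_0<z\le z_*,\quad [z,z_*]\text{ contains no active eigenvalue and }L_z\le0\text{ on }\Gamma .
\end{equation}

Next, let $f:=\|W\|^2-\frac12\|M\|^2-\tr(MC)$ be the minimax objective of \cite{psc}. Then $\nabla_Wf=-2G$ and $\nabla_Mf=R$. Following the construction of \cite{bm,seung}, we combine it with kinetic terms:
\[
E:=\tfrac\beta2f-\tfrac12\|G\|^2+\tfrac\beta4\|R\|^2 .
\]
From $\dot G=\dot FA-G$, $\dot R=\dot FAF^\top+FA\dot F^\top-\beta R$ and $M\dot F=G-\beta RF$ we obtain
\begin{equation}\label{eq:energy}
\dot f=-2\|G\|^2+\beta\|R\|^2,\qquad \dot E=\eps\|G\|^2-\Delta,\qquad \Delta:=\tr(M\dot FA\dot F^\top).
\end{equation}
By a \emph{strict Lyapunov function} on a set we mean a smooth function $\Psi$, constant on $\calE_0$, such that $\dot\Psi\le-c(\|G\|^2+\|R\|^2)$ on that set for some $c>0$.

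\begin{lemma}\label{lem:easy}
Suppose $\beta\ge\frac23$ and $z_*>2\eps$. Then there is a strict Lyapunov function on a neighborhood of $\Gamma$, and every solution that enters $\calC$ converges to an equilibrium.
\end{lemma}

\begin{proof}
Here $z_0\le0.9\,\eps$, so \eqref{eq:lower} applies with $z=2z_*/3$. It gives $z^2\le MCM/(z_*-z)$ on $\Gamma$. Take a point of $\Gamma$ at which the least eigenvalue $m$ of $M$ is minimal, with unit eigenvector $e$. Then $e^\top\dot Me=0$, so $e^\top Ce=m$ and $m^3\ge4z_*^3/27$. Hence $M>\mu:=z_*/2>\eps$ near $\Gamma$.

There, $\Delta\ge\mu\|\dot FA\|^2$ because $A\le1$. Also $\frac d{dt}\|G\|^2\le\|\dot FA\|^2-\|G\|^2$. With $c=(\mu-\eps)/3$, it follows from \eqref{eq:energy} that
\[
\Psi:=E+\mu\|G\|^2-cf\qquad\text{satisfies}\qquad\dot\Psi\le-c\big(\|G\|^2+\beta\|R\|^2\big).
\]

Convergence to a single point follows by the usual {\L}ojasiewicz argument \cite{ama}. Along a solution in $\calC$, $\Psi$ eventually decreases to a limit $\Psi_\infty$. As $\Psi$ is analytic, near the compact limit set we have $|\Psi-\Psi_\infty|^{1-\alpha}\le c'\|\nabla\Psi\|$ for some $\alpha\in(0,1)$ and $c'>0$. Moreover $\|\nabla\Psi\|$ is at most a constant times the speed $\|(\dot W,\dot M)\|$. So the speed is eventually at most a constant times $-\frac d{dt}(\Psi-\Psi_\infty)^\alpha$, and the orbit has finite length.
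\end{proof}

The pointwise bound on $M$ used above is too weak near the true threshold. The next lemma, proved in appendix \ref{app:sharp}, covers that range by continuing a different family of matrices down to $z=0$.

\begin{lemma}\label{lem:hard}
For each $\gamma\in(0,\frac12)$ there is $\eps_\gamma>0$, depending only on $\gamma$, with the following property. Suppose
\[
0<\eps\le\eps_\gamma,\qquad y:=\tfrac12(1+\gamma)\eps\le(1-\gamma)\rho,\qquad \max(y,\lambda_{k+1})<z_*<\rho .
\]
Then $y>z_0$, and there is a strict Lyapunov function on $\Gamma$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:ae}}\label{sec:pf1}

We have not classified the solutions that avoid $\calC$, so stable manifold theory is not enough to exclude them. Instead we show that the flow would expand volume along them. Let $S:=\lambda_k+\dots+\lambda_n$. The following lemma is proved in appendix \ref{app:volume}.

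\begin{lemma}\label{lem:volume}
If $\eps/\beta<\rho$ and $z_*<S/(4nk)$, then almost every solution enters $\calC$.
\end{lemma}

Under the hypothesis of Theorem \ref{thm:ae}, $\eps/\beta\le S/(8nk)\le\rho/8$. Hence $\beta\ge\frac23$, and we can choose $z_*\notin\spec A$ with $2\eps<z_*<S/(4nk)$. By Lemmas \ref{lem:volume} and \ref{lem:easy}, almost every solution converges to an equilibrium. By Lemmas \ref{lem:local} and \ref{lem:null}, this equilibrium lies in $\calE_0$ for almost every initial condition. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:pf2}

In case (i), $\eps/\beta\le\rho/2$, so $\beta\ge\frac23$ and $2\eps<\rho$. Choose $z_*\in(\max(2\eps,\lambda_{k+1}),\rho)$ and apply Lemma \ref{lem:easy}. In case (ii), put $\gamma=\delta/2$ and $\rho_\delta=\eps_\gamma/2$. Then $\eps\le2(1-2\gamma)\rho$, so Lemma \ref{lem:hard} applies. In both cases $\lambda_{k+1}<z_*<\lambda_k$ and there is a strict Lyapunov function $\Psi$ on $\Gamma$.

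\emph{Parts (a) and (b).} The inequality $L_{z_*}\le0$ forces $WV$ to be invertible. By Lemma \ref{lem:local}, all equilibria in $\Gamma$ lie in $\calE_0$. Each orbit in $\Gamma$ therefore tends to $\calE_0$ in both time directions. Since $\Psi$ is constant on $\calE_0$, the orbit is stationary. Thus $\Gamma=\calE_0$, so $\calE_0$ uniformly attracts its neighborhood $\calC$, which proves (a). If a solution never enters $\calC$, then $i(z_*)<k$, and \eqref{eq:rank} shows that $\bar WV$ is singular at every limit point. This proves (b).

\emph{Part (c).} Choose one point $z_j$ in each component of $[z_*,1)\setminus\spec A$. There are at most $k$ of them, so $\sum_ji(z_j)\le k^2$. It suffices to show that when $i(z_*)<k$, one perturbation of norm at most $s$ increases this sum.

Take a limit point $(\bar W,\bar M)$. By \eqref{eq:rank}, $\bar Wu=0$ for a unit eigenvector $u$ of $A$ with eigenvalue $\lambda\ge\lambda_k$. For a unit vector $e$, adding $seu^\top$ to $\bar W$ changes $N$ by $-\beta s^2ee^\top$ and changes $\tilde L_z$ by
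\[
\frac{\beta\lambda s^2}{z-\lambda}\,ee^\top .
\]
At the limit point, $N\ge0$, $\bar M\le1/\beta$ and each $\tilde L_{z_j}$ is nonsingular. After decreasing $s$, we may thus assume that for every $e$ the perturbation preserves the inequality $N>-\nu$ and the indices at all $z_j$.

For $z$ slightly below $\lambda$ we have $i(z)\le i(z_*)<k$. So $\tilde L_z$ has a positive eigenvalue, and this eigenvalue stays bounded as $z\uparrow\lambda$. Let $e$ be its eigenvector and take $z$ close to $\lambda$. The perturbation then raises the index at $z$ to $i(z)+1$.

Apply the same perturbation at a time when the solution is close enough to $(\bar W,\bar M)$. The new state lies in $\calK_\nu$, with index at least $i(z_j)$ at each $z_j$ and at least $i(z)+1$ at $z$. Indices never decrease, and their eventual values are constant between eigenvalues of $A$. So the sum has increased.

Finally, a solution starting in a compact Lyapunov stable set stays in any prescribed neighborhood of that set under $k^2$ sufficiently small perturbations. Such a set must therefore meet $\calE_0$. \qed

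\section{Discussion}

Equal learning rates are not the boundary of global stability. For every input covariance with a spectral gap, the recurrent synapses may lag behind the feedforward synapses. In Theorem \ref{thm:sharp} the permitted lag depends only on $\lambda_k/\lambda_1$, and not on the size of the gap or of the network. For ill-conditioned inputs it agrees to leading order with the lag permitted by linear stability.

Several questions remain. We do not know whether almost everywhere convergence holds on the full range of Theorem \ref{thm:sharp}; the factor $nk$ in Theorem \ref{thm:ae} enters only through the volume argument. Our bounds on $\tau_*(A)$ are far apart when $\rho$ is close to $1$. We have not treated the range $\tau<\frac12$ conjectured in \cite{ll}, or the online algorithm.

\appendix

\section{Upper bounds on the weights}\label{app:bounds}

\begin{proof}[Proof of Lemma \ref{lem:bounds}]
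By \eqref{eq:DN}, $N(t)\ge e^{-2t}N(0)$, and \eqref{eq:N} holds on compact invariant sets. Suppose $N>-\nu$, and let $e$ be a unit eigenvector of $M$ with eigenvalue $m\ge1$. Then
\[
e^\top Ce\le|W^\top e|^2/m^2<(1+\nu)/\beta,\qquad\text{so}\qquad e^\top\dot Me<1+\nu-\beta m .
\]
Hence $\calK_\nu$ is forward invariant. The same estimate with $\nu/2$ in place of $\nu$ shows that every solution enters $\calK_\nu$. On a compact invariant set, apply the estimate at a point where the largest eigenvalue of $M$ is maximal, so that $e^\top\dot Me=0$, and let $\nu\to0$.
\end{proof}

\section{Volume growth outside the trapping region}\label{app:volume}

Let $Y:=FA^{1/2}$ and $B:=A-\beta Y^\top Y$. Then $C=YY^\top$ and $\dot Y=M^{-1}YB-\eps Y$. Consequently, if $Bu=\mu u$, then
\begin{equation}\label{eq:B}
u^\top\dot Bu=-2\beta\,(Yu)^\top(\mu M^{-1}-\eps)(Yu).
\end{equation}
The use of a divergence to prove almost global convergence follows Rantzer \cite{rantzer}.

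\begin{proof}[Proof of Lemma \ref{lem:volume}]
\emph{Step 1: a solution that never enters $\calC$ has $\liminf\tr B\ge S/2$.}
For large $t$, $\eps M$ is bounded above by a constant less than $\rho$. Suppose $B<\rho$ at such a time. By \eqref{eq:B}, $B\le\zeta$ from then on, for some $\zeta<\rho$. Then $\beta(YV)^\top YV\ge\rho-\zeta$, so $C\ge\rho-\zeta$ and $M$ is bounded below. Hence $WV$ is invertible at every limit point. By \eqref{eq:rank}, $i(z_*)=k$, a contradiction.

So the largest eigenvalue of $B$ is eventually at least $\lambda_k$. Since $Y^\top Y$ has rank at most $k$, the $j$th largest is at least $\lambda_{j+k}$ for $j\le n-k$. For a negative eigenvalue $\mu$ with unit eigenvector $u$, we have $\beta|Yu|^2\ge\lambda_n$. Then \eqref{eq:B} gives $\dot\mu\ge2\lambda_n|\mu|/\|M\|$, so the negative part of $B$ tends to zero. Altogether,
\[
\liminf_{t\to\infty}\tr B\ge S-\lambda_{k+1}\ge S/2 .
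\]

\emph{Step 2: Liouville's formula.}
For symmetric $P,Q$, the map $X\mapsto PXQ+QXP$ on symmetric matrices has trace $\tr P\tr Q+\tr(PQ)$. The divergence of \eqref{eq:ode} is therefore
\[
\tr B\,\tr M^{-1}-\beta\tr(M^{-1}C)-nk-\tfrac12\beta k(k+1).
\]
We have $\frac d{dt}\log\det M=\beta\tr(M^{-1}C)-\beta k$ and $k+3\le2n$. So the Jacobian determinant $J_t$ of the flow satisfies
\[
\log J_t\ge\int_0^t\tr B\,\tr M^{-1}\,ds-2nkt-\log\frac{\det M(t)}{\det M(0)} .
\]
By Lemma \ref{lem:bounds}, $\det M(t)$ is bounded above, and the integral of $J_t$ over any compact set is bounded in $t$. Hence $\sum_{l\ge1}l^{-2}J_l<\infty$ almost everywhere. With Step 1, almost every solution that never enters $\calC$ satisfies
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1t\int_0^t\tr M^{-1}\,ds\le\frac{4nk}{S}<\frac1{z_*}.
\end{equation}

\emph{Step 3: \eqref{eq:avg} forces entry into $\calC$.}
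Let the solution lie in $\calK_\nu$ at time $t_0$, and solve $\dot p=(1-z_*M^{-1})p$ with $|p(t_0)|=1$. Then $\frac d{dt}\log|p|\ge1-z_*\tr M^{-1}$, so $|p(t)|\to\infty$ uniformly in $p(t_0)$. By \eqref{eq:strict}, $\frac d{dt}(p^\top\tilde L_{z_*}p)\le-c|p|^2$. Thus $\tilde L_{z_*}$ is eventually negative definite.
\end{proof}

\section{A Lyapunov function up to the sharp threshold}\label{app:sharp}

Here we prove Lemma \ref{lem:hard}. Throughout, $\eps$ is small in terms of $\gamma$. All constants depend only on $\gamma$, and $O(\cdot)$ for a matrix refers to the operator norm. All statements are made on $\Gamma$.

Since $z_0=\eps/2+O(\eps^2)$, we have $y>z_0$, so \eqref{eq:lower} holds with $z=y$. Diagonalize $A$ and delete the columns of $W$ that belong to inactive eigenvalues. The remaining columns $w_j$ solve \eqref{eq:ode} with the corresponding submatrix, which we still call $A$. As $L_{z_*}\le0$, the columns $w_1,\dots,w_k$ are linearly independent. Moreover,
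\[
\lambda_j-y\ge\gamma\lambda_j\quad(j\le k),\qquad \lambda_j<y\quad(j>k).
\]

\subsection{Preliminary estimates}

We show that $R=O(\sqrt\eps)$ and
\begin{equation}\label{eq:apriori}
\beta\sum_{j\le k}\frac{\lambda_j}{\lambda_j-y}\,w_jw_j^\top\le\beta M^2+yM+O(\eps^{3/2}).
\end{equation}

Let $H:=I-\beta F^\top F$. Since $N\ge0$, we have $\beta FF^\top\le1$ and $0\le H\le1$. So $B=A^{1/2}HA^{1/2}\ge0$.

We claim that $B\le\eps/\beta$. Otherwise, take a point of $\Gamma$ at which the largest eigenvalue $\mu>\eps/\beta$ of $B$ is maximal, with eigenvector $u$. Then \eqref{eq:B} vanishes, so $Yu=0$. Hence $Au=\mu u$ and $Wu=0$. As $\mu>y$, this contradicts the independence of $w_1,\dots,w_k$. It follows that
\[
0\le HAH=A^{-1/2}B^2A^{-1/2}\le(\eps/\beta)H\le\eps/\beta .
\]

The matrices $K:=W^\top M^{-1}W$ and $Q:=W^\top W$ satisfy
\[
\beta\dot K=A-HAH-(1-\eps^2)K,\qquad \dot Q=\{A,K\}-2Q .
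\]
Integrating from $-\infty$ gives $(1-\eps^2)K\le A$, $K=A+O(\eps)$ and $Q=A^2+O(\eps)$. Also $\beta AF^\top FA=A^2-A^{1/2}BA^{1/2}$. Therefore
\[
G^\top G=AF^\top FA-\{A,K\}+Q=O(\eps).
\]

Since $0\le N\le M^2$ and $N=O(\eps)$, we have $NM^{-1}=N^{1/2}(N^{1/2}M^{-1})=O(\sqrt\eps)$. Now $\beta D=\eps M^2-N$, so \eqref{eq:DN} gives $R=O(\sqrt\eps)$. Thus $\dot M=O(\sqrt\eps)$, and \eqref{eq:N} yields $N=\eps M^2+O(\eps^{3/2})$. Equivalently,
\[
\beta WW^\top=\beta M^2+O(\eps^{3/2}).
\]
The bound $(1-\eps^2)K\le A$ implies $\beta WA^{-1}W^\top\le M$. The equation $\frac d{dt}(WA^{-1})=F-WA^{-1}$ implies $WA^{-1}=O(1)$. These three facts give \eqref{eq:apriori}, because
\[
\frac{\lambda_j}{\lambda_j-y}\le1+\frac y{\lambda_j}+\frac{y^2}{\gamma\lambda_j^2}\qquad(j\le k).
\]

\subsection{Continuation to $z=0$}

Keep $y$ fixed. For $\sigma\in[0,1]$, let $L$ be the matrix \eqref{eq:L} with
\[
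z=(1-\sigma)y,\qquad b=\frac{\beta y^2}{1+\sigma}.
\]
At $\sigma=0$ this is $L_y$. Direct expansion gives
\begin{align}
q(m)-\frac{2\sigma y^2}{m^2}\psi(m)
&=2\Big(1-\frac ym\Big)\Big[\Big(1+\frac{\sigma y}m\Big)\psi(m)-\beta m^2\Big]\notag\\
&=2\Big(1-\frac ym\Big)^2\big[\eps m^2-(1+\beta-\sigma)ym-\sigma(y^2+b)\big].\label{eq:factor}
\end{align}

We verify the hypothesis of Lemma \ref{lem:cont} on $[0,y]$. Let $z$ be admissible, and let $Lp=0$ with $p\ne0$. The idea is to test $L\le0$ on a second vector. Put
\[
a:=\frac1{1+\gamma/2},\qquad r:=a(M-y)^2M^{-1}p,\qquad \tilde p:=yM^{-1}p+r,
\]
and let $\phi:=F^\top p$ and $\omega:=W^\top r$. By \eqref{eq:key} and $\tilde p^\top L\tilde p\le0$,
\begin{align}
p^\top\dot Lp&\le p^\top\dot Lp-2\sigma\tilde p^\top L\tilde p\notag\\
&=p^\top q(M)p-2\sigma\tilde p^\top\psi(M)\tilde p
+2\beta\sum_j\lambda_j\Big[\frac{\sigma(y\phi_j+\omega_j)^2}{\lambda_j-z}-y\phi_j^2\Big].\label{eq:test}
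\end{align}
For $j>k$, admissibility gives $\lambda_j<z$, so the bracket is nonpositive. For $j\le k$ we have $\lambda_j-z=\sigma y+(\lambda_j-y)$. By the Cauchy--Schwarz inequality the bracket is then at most $\sigma\omega_j^2/(\lambda_j-y)$, strictly so if $\omega_j=0\ne\phi_j$.

Now apply \eqref{eq:apriori} to $r$, expand $\tilde p^\top\psi(M)\tilde p$, and use \eqref{eq:factor} together with $\psi(m)\ge(m-y)^2\ge m^2-2ym$. With $v:=p-yM^{-1}p$, the result is
\begin{equation}\label{eq:J}
p^\top\dot Lp\le2v^\top h(M)v,
\end{equation}
where
\begin{align*}
h(m)&=\eps m^2-(2-\sigma-\eps)ym-\sigma y^2+\sigma(m-y)^2\pi(m),\\
\pi(m)&=-2ay+a^2(3ym-\eps m^2)+O(\eps^{3/2}).
\end{align*}
Let $0<m\le1/\beta$. Since $\pi=O(\eps)$, we have $(m-y)^2\pi\le m^2\pi+O(\eps^2)m+y^2$. Writing $\alpha:=am\le1-\gamma/4$, we obtain
\[
\frac{h(m)}m\le(1-\sigma)(\eps m-2y)+\sigma(1-\alpha)\big[\eps m(1+\alpha)-y(1+3\alpha)\big]+O(\eps^{3/2}).
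\]
Here $\eps m-2y\le-\gamma\eps/2$. Also $m=(1+\gamma/2)\alpha$ and $2\alpha(1+\alpha)\le1+3\alpha$, so the square bracket is at most $-\gamma\eps/4$. Hence
\[
h(m)/m\le-\gamma^2\eps/16+O(\eps^{3/2})<0 .
\]
So $p^\top\dot Lp<0$ if $v\ne0$. If $v=0$, then $\omega=0$, while $\phi_j\ne0$ for some $j\le k$. In that case \eqref{eq:J} is strict, and again $p^\top\dot Lp<0$.

By Lemma \ref{lem:cont}, $z=0$ is admissible. Thus no column with $j>k$ remains, and
\begin{equation}\label{eq:end}
\psi(M)\le\beta WW^\top,\qquad\text{where from now on }\psi(m)=(m-y)^2+b,\quad b=\tfrac12\beta y^2 .
\end{equation}
Since $\psi(m)\ge m^2/4$ and $A\ge y$, this gives $C\ge y/4$. Integrating \eqref{eq:ode} from $-\infty$ then gives $M\ge y/4$.

\subsection{A weighted norm}

For a symmetric matrix function $X$ of the state, define $T_z(X):=\dot X-\{zM^{-1}-2,X\}$. We construct $X$ and constants $c_1,c_2,c_3>0$ such that
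\begin{equation}\label{eq:X}
c_1\eps M\le X\le c_2\eps M,\qquad T_z(X)\ge c_3X\quad\text{for all }z\in[0,2y].
\end{equation}

Let $X_0:=WW^\top-\psi(M)$. By \eqref{eq:end} and $N\ge0$,
\[
\eps(M-y)^2\le X_0\le(\eps/\beta)M^2+2yM .
\]
For any vector $p$, define $v$ and $\phi$ as above and put $\eta:=W^\top v$, so that $W^\top p=\eta+y\phi$. Using \eqref{eq:factor} with $\sigma=1$ for the second identity, we find
\begin{align*}
\tfrac12p^\top T_{2y}(WW^\top)p&=|\eta|^2+\phi^\top A\eta+y\phi^\top(A-y)\phi,\\
\tfrac12p^\top T_{2y}(\psi(M))p&=\beta\phi^\top A\eta+v^\top\big[\psi(M)+\eps M^2-\beta yM-y^2-b\big]v .
\end{align*}
With $s_1^2:=v^\top Mv$ and $s_2^2:=\phi^\top(A-y)\phi$, subtraction gives
\[
\tfrac12p^\top T_{2y}(X_0)p\ge v^\top X_0v-\eps|Mv|^2+\beta ys_1^2+ys_2^2+\eps\phi^\top A\eta .
\]
The first term on the right is at least $\eps|Mv|^2-2\eps ys_1^2$. For $T_0$ the same inequality holds with that term replaced by
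\[
v^\top X_0v+2p^\top X_0(p-v)=p^\top X_0p+(p-v)^\top X_0(p-v)\ge\eps|Mv|^2 .
\]

By convexity, $\lambda^2/(\lambda-y)\le1+O(\eps)$ on $[y/(1-\gamma),1]$. Also $|\eta|^2\le|Mv|^2/\beta\le s_1^2/\beta^2$. Hence $|\phi^\top A\eta|\le(1+O(\eps))s_1s_2$. Since $y-\eps/2=\gamma\eps/2$ and $T_z$ is affine in $z$,
\[
p^\top T_z(X_0)p\ge\tfrac12\gamma\eps(s_1^2+s_2^2)\qquad(0\le z\le2y).
\]
Finally, we have
\[
s_2^2\ge\gamma p^\top Cp\ge\tfrac14\gamma y|p|^2,\qquad s_1^2\ge p^\top(M-2y)p,\qquad T_z(M)=\beta C+(4-\beta)M-2z\ge-4y .
\]
So $X:=X_0+\gamma^2\eps M/64$ satisfies $T_z(X)\ge\gamma^2\eps M/32$, and \eqref{eq:X} follows.

\subsection{Completion of the proof of Lemma \ref{lem:hard}}

Let $U:=MG$ and $\Lambda:=\tr(DX^{-1}D)$. By \eqref{eq:DN},
\[
\dot D=\eps M^{-1}DM-2D+\eps Z,\qquad Z:=MDM^{-1}+FU^\top+UF^\top .
\]
At a given time, let $e_l$ be orthonormal eigenvectors of $M$ with eigenvalues $m_l$, and put $p_l:=X^{-1}De_l$. Since $\eps m_l\le2y$, \eqref{eq:X} gives
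\[
\dot\Lambda=-\sum_lp_l^\top T_{\eps m_l}(X)p_l+2\eps\tr(DX^{-1}Z)\le-c_3\Lambda+2\eps\sqrt\Lambda\,\|X^{-1/2}Z\| .
\]
From \eqref{eq:X} and $M\ge y/4$ we have
\[
X^{-1/2}M=O(\eps^{-1/2}),\qquad X^{-1/2}=O(\eps^{-1}),\qquad M^{-1}X^{1/2}=O(1).
\]
The last bound gives $\|DM^{-1}\|^2\le O(1)\Lambda$. Therefore
\[
\dot\Lambda\le-\big(c_3-O(\sqrt\eps)\big)\Lambda+O(1)\sqrt\Lambda\,\|U\|\le-\tfrac12c_3\Lambda+O(1)\|U\|^2 .
\]
Next, $\dot U=-U+\beta RG+M\dot FA$, with $R=O(\sqrt\eps)$ and $\|M\dot FA\|^2\le\Delta/\beta$. So
\[
\tfrac d{dt}\|U\|^2\le-\|U\|^2+O(\eps)\|G\|^2+O(1)\Delta .
\]

For functions $g_1,g_2$ of the state, write $g_1\preceq g_2$ if $g_1\le g_2-\dot\Theta$ on $\Gamma$ for some fixed linear combination $\Theta$ of $f$, $E$, $\|U\|^2$ and $\Lambda$. Each such $\Theta$ is smooth near $\Gamma$ and constant on $\calE_0$. By \eqref{eq:energy}, $\Delta\preceq\eps\|G\|^2$ and $2\|G\|^2\preceq\beta\|R\|^2$. The last two displays then give
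\[
\Lambda\preceq O(1)\|U\|^2\preceq O(\eps)\|G\|^2 .
\]
Since $R=GF^\top+DM^{-1}$ and $\beta FF^\top\le1$,
\[
\beta\|R\|^2\le\tfrac32\|G\|^2+O(1)\Lambda\preceq\big(\tfrac32+O(\eps)\big)\|G\|^2\preceq\big(\tfrac34+O(\eps)\big)\beta\|R\|^2 .
\]
For small $\eps$ this yields $\|R\|^2\preceq0$, and hence $\|G\|^2+\|R\|^2\preceq0$. The corresponding $\Theta$ is a strict Lyapunov function on $\Gamma$. \qed

\paragraph{Note on methods.} Indefinite quadratic forms obeying a Lyapunov inequality such as \eqref{eq:strict} are a standard tool in the theory of invariant cones; see Forni and Sepulchre \cite{fs}. What is specific to this network is the family \eqref{eq:L} and its continuation in $z$.

\end{document}
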